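\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\inte}{int}

\title[Memory loss and chaos in congestion games]
{Memory loss and chaos in congestion games:\\ an elementary proof of the dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a two-resource congestion game in which a population learns by
Experience-Weighted Attraction, with intensity of choice $a$, memory loss
$\sigma$ and Nash equilibrium $b$. Bielawski, Chotibut, Falniowski,
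Misiurewicz and Piliouras proved a dichotomy for large $a$. If
$\frac{1-\sigma}{2-\sigma}<b<\frac1{2-\sigma}$, then one orbit of period 2
attracts all but countably many trajectories. If $b$ lies outside the closure
of this interval, then the system is Li-Yorke chaotic.

We give a short proof of this result. In logit coordinates we cut the line at
the two points where the slope of the map is $-1$. The period-2 theorem then
follows from the mean value theorem and the contraction principle, without the
Schwarzian derivative, and the same two points yield chaos in the other regime.
The thresholds on $a$ are explicit. We also show that for $0<\sigma<1$ both
endpoints of the interval belong to the chaotic regime.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In a congestion game~\cite{Ros} the cost of a resource depends on how many
agents use it. Such games have a potential, and agents who adapt slowly can be
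expected to approach an equilibrium. Agents who react strongly to observed
costs may overshoot instead. Two resources with linear costs are already enough
for overshooting to produce chaos~\cite{Route}.

Does this still happen when agents forget? Bielawski, Chotibut, Falniowski,
Misiurewicz and Piliouras~\cite{BCFMP,Journal} answered this question for a
learning rule that discounts past costs at a rate $\sigma$. Let $b$ be the
equilibrium share of the first resource, and let
\[
I_\sigma=\left(\frac{1-\sigma}{2-\sigma},\frac1{2-\sigma}\right).
\]
Their main result describes the dynamics for large intensity of choice $a$, and
it has two parts. For $b\in I_\sigma$, an orbit of period 2 attracts all but
countably many trajectories, with a threshold on $a$ that is uniform on compact
subsets of $I_\sigma$ \cite[Theorem~4.13]{BCFMP}. For $b\notin\ol{I_\sigma}$,
the system is Li-Yorke chaotic and its topological entropy is at least
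$\log\frac{1+\sqrt5}2$ \cite[Theorem~4.21]{BCFMP}.\footnote{Statement numbers
and comparisons refer to the arXiv text~\cite{BCFMP}. We have not been able to
consult the proofs in the journal version~\cite{Journal}.}

Most of the work lies in the first part. The proof in~\cite{BCFMP} computes the
2-cycle of a limiting piecewise affine map and uses five lemmas to trap a
2-cycle of the true map near it. It then follows the critical orbits, and
excludes other attracting or neutral cycles by means of a negative Schwarzian
derivative and Singer's theorem~\cite{Singer}. The Schwarzian derivative is
called on because the map is cut at its critical points, and the middle piece
then contains both contracting and expanding parts.

{\bf Our results.} We prove both parts in full by cutting at the points of
slope $-1$ (Lemma~\ref{cut}). This divides an absorbing interval into three
pieces. The middle piece is expanded, so only the fixed point can stay in it.
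The outer pieces are contracted, and for $b\in I_\sigma$ a one-line inequality
shows that they are interchanged. This proves the first part
(Theorem~\ref{period2}, Corollary~\ref{corperiod2}). The argument uses only the
first derivative and no theorem of one-dimensional dynamics. For
$b\notin\ol{I_\sigma}$ the opposite inequality gives a point of period 3, and
hence the second part (Theorem~\ref{chaos}, Corollary~\ref{corchaos}). Here, as
in~\cite{BCFMP}, we quote the classical consequences of period 3. No lemma
of~\cite{BCFMP} is used.

Both theorems come with explicit conditions on $a$. In a separate argument,
which is not needed for the dichotomy, we treat the endpoints of $I_\sigma$
(Proposition~\ref{endpoints}). Neither theorem of~\cite{BCFMP} covers them.

\section{Related literature}\label{s:related}

{\bf Experience-Weighted Attraction (EWA).} The learning model is due to
Camerer and Ho~\cite{CH}, and its two-parameter form to Galla and
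Farmer~\cite{GF}. The map studied here, its logit coordinate and its symmetry
are taken from~\cite{BCFMP}. In that coordinate the map has the same form as
the chaotic neuron of Aihara, Takabe and Toyoda~\cite{ATT}.

{\bf Chaos in games.} For $\sigma=0$ the rule is Multiplicative Weights Update.
Li-Yorke chaos for this rule in congestion games was established
in~\cite{PPP,Family,Route}. In~\cite{Family} period 3 is obtained from a point
whose first and third images lie on opposite sides of it, a criterion that goes
back to~\cite{LMPY}. The proof of \cite[Theorem~4.21]{BCFMP} finds such a point
among the preimages of a critical point. Our proof of Theorem~\ref{chaos}
follows that idea, with a point of slope $-1$ in place of the critical point.

{\bf Attracting cycles.} The period-2 result for $\sigma=0$, $b=1/2$ was proved
in~\cite{Family} using the symmetry of that case. For $\sigma=0$, rational $b$
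and large $a$, a cycle attracting Lebesgue almost every point is constructed
in~\cite{Rot}, and applied in~\cite{Nat}. The paper~\cite{Rot} uses the same
absorbing interval as we do, up to reflection, and it estimates the critical
points much as we estimate the points of slope $-1$. Its global argument again
relies on the Schwarzian derivative. The picture of an expanding branch that
feeds a contracting 2-cycle is familiar for piecewise linear maps; see for
instance \cite[Proposition~3.3]{CP}. Our observation is that the right cut
makes this picture exact for the smooth EWA map.

\section{Model}\label{s:model}

\subsection{Learning in linear congestion games}

A population of mass $N$ is divided between two resources. When a fraction $x$
uses the first one, the costs are $c_1=(1-b)Nx$ and $c_2=bN(1-x)$, where
$b\in(0,1)$. They are equal at the Nash equilibrium $x=b$. In each round the
agents raise the probability of resource $i$ to the power $1-\sigma$, multiply
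it by $\exp(-ac_i/N)$, and normalize. Since $c_1-c_2=N(x-b)$, the share of the
first resource evolves under the continuous map $f\colon[0,1]\to[0,1]$,
\begin{equation}\label{f}
f(x)=f_{ab\sigma}(x)=
\frac{x^{1-\sigma}}{x^{1-\sigma}+(1-x)^{1-\sigma}\exp(a(x-b))},
\end{equation}
where $a>0$ and $\sigma\in[0,1]$. For $\sigma=1$ we read $0^0$ as $1$.

\subsection{Attracting orbits and chaos}

Let $g$ be a continuous map of an interval into itself. Periods are always
least periods, and $h(g)$ denotes topological entropy.

\begin{definition}
A periodic orbit \emph{attracts} the trajectory of $x$ if the distance from
$g^n(x)$ to the orbit tends to $0$. The orbit of a point $z$ of period $T$ is
\emph{attracting} if $g^{nT}(x)\to z$ for all $x$ in a neighborhood of $z$.
\end{definition}

\begin{definition}
The map $g$ is \emph{Li-Yorke chaotic} if there is an uncountable set, called a
\emph{scrambled set}, in which any two distinct points $x,x'$ satisfy
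\[
\liminf_{n\to\infty}|g^n(x)-g^n(x')|=0<\limsup_{n\to\infty}|g^n(x)-g^n(x')|.
\]
\end{definition}

The following classical facts are needed only for the statements about chaos.

\begin{theorem}\label{classical}
Let $g\colon[0,1]\to[0,1]$ be continuous.
\begin{enumerate}
\item[(a)] \cite{LY} Suppose that $g$ has a point of period $3$, or that
$g^3(x)\ge x>g(x)>g^2(x)$ for some $x$. Then $g$ has points of all periods and
is Li-Yorke chaotic.
\item[(b)] \cite{BGMY} If $g$ has a point of period $3$, then
$h(g)\ge\log\frac{1+\sqrt5}2$.
\item[(c)] \cite{AKM} $h(g^2)=2h(g)$.
\end{enumerate}
\end{theorem}

\section{Results}\label{s:results}

Throughout this section we write
\[
\lambda=1-\sigma,\qquad
\delta=(1+\lambda)\min\{b,1-b\}-\lambda,\qquad
\eps(a)=\frac{4+\log a}{a}.
\]
Thus $\delta>0$ exactly when $b\in I_\sigma$, and $\delta<0$ exactly when
$b\notin\ol{I_\sigma}$.

\subsection{Conjugate map $F$}

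The function $s(y)=1/(1+e^{ay})$ is a decreasing homeomorphism of $\R$ onto
$(0,1)$, and $s(-y)=1-s(y)$. Substituting $x=s(y)$ and $(1-x)/x=e^{ay}$
in~\eqref{f} gives
\begin{equation}\label{F}
f\circ s=s\circ F,\qquad\text{where}\qquad F(y)=\lambda y+s(y)-b.
\end{equation}
So we may study $F$ on $\R$ in place of $f$ on $(0,1)$. The reflection
$y\mapsto-y$ conjugates the maps $F$ with parameters $b$ and $1-b$.

The function $F(y)-y=-\sigma y+s(y)-b$ is strictly decreasing and takes both
signs. Hence $F$ has a unique fixed point $\ol y$, and $\ol x=s(\ol y)$ is the
unique fixed point of $f$ in $(0,1)$, called the \emph{perturbed equilibrium}.

\begin{lemma}\label{cut}
Let $a>8$. There is $d>0$ such that
\[
F'(y)<-1\ \text{ for }|y|<d,\qquad F'(\pm d)=-1,\qquad
|F'(y)|<1\ \text{ for }|y|>d.
\]
Moreover, with $p=s(d)$ we have $d+p<\eps(a)$.
\end{lemma}

\begin{proof}
The derivative $F'=\lambda-as(1-s)$ is even. On $[0,\infty)$ it increases
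strictly from $\lambda-a/4<-1$ towards $\lambda\in[0,1]$. This gives $d$. The
equation $F'(d)=-1$ reads $ap(1-p)=1+\lambda$, and $p<1/2$, so $1/a<p<4/a$.
Finally $e^{ad}<1/p<a$, so $d<(\log a)/a$.
\end{proof}

\subsection{Long-term behavior for $b\in I_\sigma$}

We start with the regime in which memory loss prevents chaos.

\begin{theorem}\label{period2}
If $a>8$ and $\eps(a)\le\delta$, then $f$ has an attracting periodic orbit of
period $2$. This orbit attracts the trajectory of every point of $(0,1)$,
except for countably many points whose trajectories fall into $\ol x$.
\end{theorem}

For $b\in[b_0,1-b_0]$ we have $\delta\ge(2-\sigma)b_0-(1-\sigma)$. Since
$\eps(a)\to0$ as $a\to\infty$, we recover \cite[Theorem~4.13]{BCFMP}, including
its uniformity in $b$.

\begin{corollary}\label{corperiod2}
Fix $\sigma\in[0,1)$ and $b_0\in\left(\frac{1-\sigma}{2-\sigma},\frac12\right)$.
There is $a_1>0$ such that the conclusion of Theorem~\ref{period2} holds for
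all $a\ge a_1$ and all $b\in[b_0,1-b_0]$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{period2}]
By Lemma~\ref{cut}, $d+p<\delta\le\min\{b,1-b\}$. Also $\lambda<1$, because
$\delta>0$. Divide $J=[-b,1-b]$ into the intervals
\[
L=[-b,-d],\qquad M=[-d,d],\qquad R=[d,1-b].
\]

\emph{Step 1: a $2$-cycle attracts $L\cup R$.} We have $0<s\le p$ on $R$ and
$1-p\le s<1$ on $L$. Therefore
\begin{align*}
-b&<F(y)\le\lambda(1-b)+p-b\le p-\delta<-d &&\text{for }y\in R,\\
1-b&>F(y)\ge-\lambda b+1-p-b\ge\delta-p>d &&\text{for }y\in L.
\end{align*}
That is, $F(R)\subset\inte L$ and $F(L)\subset\inte R$. So $F^2$ maps $R$ into
its interior, and $|(F^2)'|<1$ on $R$ by Lemma~\ref{cut}. As $R$ is compact,
$F^2$ is a contraction of $R$. Its fixed point $z$ lies in $\inte R$, and
$F(z)\in L$. Thus $\{z,F(z)\}$ is an attracting orbit of period 2, and it
attracts every trajectory that visits $L\cup R$.

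\emph{Step 2: every trajectory enters $J$ and stays there.} The map $F$ is
monotone on $M$ and sends its endpoints into $J$. With Step~1 this gives
$F(J)\subset J$. If $y>1-b$, then $s(y)<p<b$, so $-b<F(y)<\lambda y$. If
$y<-b$, then $s(y)>1-p>b$, so $\lambda y<F(y)<1-b$. Hence a trajectory cannot
jump over $J$, and until it enters $J$ its distance to $0$ shrinks by at least
the factor $\lambda<1$ at each step. Since $0\in\inte J$, it does enter $J$.

\emph{Step 3: only $\ol y$ can stay in $M$.} The set $K$ of points whose whole
trajectory lies in $M$ is compact, and $F(K)\subset K$. If $u=\min K$ were
smaller than $v=\max K$, then Lemma~\ref{cut} and the mean value theorem would
give $F(u)-F(v)>v-u$. This is impossible, because $F(u),F(v)\in[u,v]$. So $K$
has at most one point, which is then fixed. Hence $K\subset\{\ol y\}$.

By Steps 2 and 3, a trajectory that never visits $L\cup R$ falls into $\ol y$.
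Since $F'$ has at most two zeros, every point has at most three preimages, so
there are only countably many such trajectories. The conjugacy~\eqref{F}
transfers all of this to $f$.
\end{proof}

\subsection{Long-term behavior outside $\ol{I_\sigma}$}

When $\delta<0$ and $a$ is large, one of the points $\pm d$ returns to its own
side of $[-d,d]$ after two steps. This forces period 3.

\begin{theorem}\label{chaos}
If $a>8$ and $2\eps(a)\le\min\{b,1-b,-\delta\}$, then $f$ has a point of period
$3$. Consequently, $f$ is Li-Yorke chaotic and $h(f)\ge\log\frac{1+\sqrt5}2$.
\end{theorem}

Letting $a$ grow, we recover \cite[Theorem~4.21]{BCFMP}, together with the case
$\sigma=0$.

\begin{corollary}\label{corchaos}
Fix $\sigma\in[0,1)$ and $b\in(0,1)$ with $b<\frac{1-\sigma}{2-\sigma}$ or
$b>\frac1{2-\sigma}$. There is $a_1>0$ such that the conclusion of
Theorem~\ref{chaos} holds for all $a>a_1$.
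\end{corollary}

\begin{proof}[Proof of Theorem~\ref{chaos}]
By symmetry we may assume $b\le1/2$. Then $-\delta=\lambda(1-b)-b$ is positive,
so $\lambda>0$. By Lemma~\ref{cut}, both $b$ and $-\delta$ exceed $2(d+p)$.

Since $F(0)\ge0$ and $F(d)\le d+p-b<-d$, there is $u\in(0,d)$ with $F(u)=-d$.
Then $F^2(u)=F(-d)\ge1-b-(d+p)$, and therefore
\[
F^3(u)>\lambda F^2(u)-b\ge-\delta-(d+p)>d>u.
\]
On the other hand $F(u)<u$, so $F(y)<y$ for all $y\ge u$. As $F(y)\to\infty$
when $y\to\infty$, it follows that $F^3(y)<F^2(y)<F(y)<y$ for large $y$. By the
intermediate value theorem, $F^3(w)=w$ for some $w>u$. Since $F(w)<w$, the
period of $w$ is 3. So $s(w)$ has period 3 for $f$, and
Theorem~\ref{classical}(a),(b) applies.
\end{proof}

This completes the proof of the dichotomy. As an illustration take $b=0.4$, as
in the bifurcation diagrams of~\cite{BCFMP}. For $\sigma=0.5$,
Theorem~\ref{period2} applies to all $a\ge85$. For $\sigma=0.25$,
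Theorem~\ref{chaos} applies to all $a\ge400$. We do not claim that these
thresholds are optimal.

\subsection{Long-term behavior at the endpoints of $I_\sigma$}

It remains to consider $\delta=0$. Here we find chaos for the second iterate,
on the scale $(\log a)/a$.

\begin{proposition}\label{endpoints}
Let $\sigma\in(0,1)$ and let $b$ be an endpoint of $I_\sigma$. For all
sufficiently large $a$, the map $f$ is Li-Yorke chaotic and
$h(f)\ge\frac12\log\frac{1+\sqrt5}2$.
\end{proposition}

\begin{proof}
By symmetry we may assume $b=\lambda(1-b)$. From $F(y)=\lambda y+1-b-s(-y)$ we
then get
\[
F^2(y)=\lambda^2y-\lambda s(-y)+s(F(y)).
\]
Put $\ell=(\log a)/a$. In the coordinate $t=-y/\ell$ the map $F^2$ becomes
\[
G(t)=\lambda^2t+\frac{\lambda a}{(1+a^t)\log a}-\frac{a\,s(F(-t\ell))}{\log a}.
\]
Let $a\to\infty$, and let $t=t(a)$ tend to a limit $\tau\in(0,\infty)$. Then
$F(-t\ell)\to1-b>0$, so the last term tends to $0$, because $s(y)<e^{-ay}$. The
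middle term tends to $0$ if $\tau>1$ and to $\infty$ if $\tau<1$. Applying this
three times, starting from $t_0=\lambda^{-3}$, we obtain
\[
G(t_0)\to\lambda^{-1},\qquad G^2(t_0)\to\lambda,\qquad G^3(t_0)\to\infty.
\]
Hence $G^3(t_0)>t_0>G(t_0)>G^2(t_0)$ for large $a$. The increasing
homeomorphism $t\mapsto s(-t\ell)$ conjugates $G$ to $f^2$ on $(0,1)$. By
Theorem~\ref{classical}(a), $f^2$ has a point of period 3 and a scrambled set.
This set is also scrambled for $f$, and the entropy bound follows from
Theorem~\ref{classical}(b),(c).
\end{proof}

\section{Conclusions}

For $0<\sigma<1$ and large intensity of choice, the sign of $\delta$ decides
the behavior of the system. If $\delta>0$, the two contracting intervals are
interchanged, and all but countably many trajectories approach a 2-cycle. If
$\delta\le0$, the system is Li-Yorke chaotic.

The proofs of Theorems~\ref{period2} and~\ref{chaos} use little about the logit
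function. They need a symmetric decreasing sigmoid $s$ whose slope weakens
strictly away from the origin, and they need $d+s(d)$ to be small. They
therefore apply to other choice rules of this shape as soon as that quantity is
estimated. With more than two resources, or with a heterogeneous population,
the dynamics is in general no longer one-dimensional, and our argument does not
address those cases.

\end{document}
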